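\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Kraft Inequality for Convex Losses\\ and the Cost of Universal Equivalence}
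\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The familywise loss is universally equivalent to the 0-1 loss, a stronger property than
classification-calibration, and it was recently shown to be computable in $O(K)$ time for $K$
classes. We determine the least cost at which \emph{any} convex loss can have either property.
First, a calibrated convex loss that reads $\ell_y$ logits on label $y$ exists if and only if
$\sum_y 2^{-\ell_y}\le 1$. The lower bound holds for every output dimension and every decoder, even
for adaptive linear measurements. The optimal average cost is therefore exactly the length of the
Huffman code. Second, every such cost is attained by a universally equivalent loss that has, at every
point, a subgradient with at most two non-zero entries. One entry is impossible for $K\ge3$. Third,
for general cost matrices we characterize the cost of universal equivalence up to an additive
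constant. For a random cost matrix it is $\Omega(K)$, whereas calibration never costs more than
$\lceil\log_2K\rceil$.
\end{abstract}

\section{Introduction}

When the number of classes $K$ is large, much of the work of training a classifier is spent in its
last layer. The loss determines this work. Every logit that it reads has to be computed, and every
non-zero entry of its gradient has to be propagated.

The \emph{familywise (FW) loss} \citep{fathony2016,duchi2018} has a stronger guarantee than cross
entropy (CE). Both are classification-calibrated, but FW is also \emph{universally equivalent} to the
0-1 loss: it stays consistent when a data representation is chosen from a restricted family together
with the classifier. \citet{raja2026} asked what this guarantee costs. Writing $(a)_+=\max(a,0)$,
they showed that
\begin{equation}\label{eq:fw}
\calL_{\mathrm{FW}}(\bfz,y)=1-z_y+\tau(\bfz),
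\qquad\text{where}\quad \sum_{j=1}^K\bigl(z_j-\tau(\bfz)\bigr)_+=1,
\end{equation}
and deduced an $O(K)$ algorithm. They named sparse gradients and large vocabularies as the next
directions.

The formula \eqref{eq:fw} cannot be evaluated with fewer than $K-1$ reads
(Remark~\ref{rem:fw}), so further progress has to come from other losses. How many logits must a
convex loss read, and how sparse can its gradient be, if it is to be calibrated? Does universal
equivalence cost more?

In this work we answer these questions exactly. The possible numbers of reads
$\ell_1,\dots,\ell_K$ are those that satisfy
\begin{equation}\label{eq:kraft}
\sum_{y=1}^K2^{-\ell_y}\le1,
\end{equation}
the inequality of \citet{kraft1949} for the word lengths of a binary prefix code. A logit is a real
number and could store a whole label, yet for a convex loss it is worth exactly one bit.

To attain the bound, place the labels at the leaves of a binary tree and a logit $z_v$ at each
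internal node. Let $\mathrm{R}(y)$ and $\mathrm{L}(y)$ be the sets of nodes at which the path from the
root to $y$ turns right and left. The \emph{interval loss} is
\begin{equation}\label{eq:interval}
\calL_{\mathrm{int}}(\bfz,y)
=1+\max\Bigl\{0,\max_{v\in \mathrm{R}(y)}z_v\Bigr\}-\min\Bigl\{1,\min_{v\in \mathrm{L}(y)}z_v\Bigr\}.
\end{equation}
It has the same Bayes risk as the FW loss. Its gradient involves only the node that attains the
maximum and the node that attains the minimum.

\textbf{Our contributions}.

\emph{A Kraft inequality.}
Every calibrated convex loss satisfies \eqref{eq:kraft} (Theorem~\ref{thm:main}). We assume no tree,
symmetry or smoothness, and we place no limit on the output dimension or on the decoder. The optimal
cost is $\lceil\log_2K\rceil$ reads in the worst case, and within one read of the Shannon entropy of
the labels on average (Corollary~\ref{cor:huffman}). The proof rests on an inequality for arbitrary
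families of subspaces (Theorem~\ref{thm:subspaces}).

\emph{An optimal loss.}
The interval loss attains every cost allowed by \eqref{eq:kraft} and is universally equivalent to the
0-1 loss (Theorem~\ref{thm:interval}). Its two non-zero gradient entries are optimal for $K\ge3$,
while differentiable losses need $\lceil\log_2K\rceil$ (Theorem~\ref{thm:sparsity}).

\emph{General cost matrices.}
The cost of universal equivalence is characterized by a nonnegative decomposition of the regret
(Theorem~\ref{thm:factorization}). For all but an exponentially small fraction of the matrices with
misclassification costs in $\{1,2\}$, it is $\Omega(K)$ (Theorem~\ref{thm:random}). Thus universal
equivalence costs nothing beyond calibration for the 0-1 loss, and exponentially more for a typical
cost matrix.

\section{Related work}

\textbf{Universal equivalence}.
The notion is due to \citet{nguyen2009} for two classes and to \citet{duchi2018} for many classes and
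general costs. The latter show that it amounts to equality of Bayes risks up to scaling and an affine
term. Equality of Bayes risks also underlies the polyhedral embeddings of \citet{finocchiaro2024}. The
general multiclass constructions in these works read all the logits, as does the algorithm of
\citet{raja2026}.

\textbf{Lower bounds for convex losses}.
The theory of multiclass calibration goes back to \citet{zhang2004} and \citet{tewari2007}.
\citet{ramaswamy2016} proved that a calibrated convex loss needs $K-1$ outputs.
\citet{finocchiaro2020,finocchiaro2021} and \citet{zhang2026} give further bounds of this kind. These
results count the outputs of the model, and do not say how many of them one example must touch.
Proposition~\ref{prop:overlap} adapts the argument of \citet{ramaswamy2016} to the directions that a
set of labels shares. The main new step is to combine this information over all sets of labels.

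\textbf{Sublinear-time classification}.
Hierarchical softmax \citep{morin2005} is convex and reads one root-to-leaf path.
\citet{mikolov2013} use it with a Huffman tree. Its Bayes risk is the Shannon entropy, so it is not
universally equivalent to the 0-1 loss. Finding its most probable label can also take $\Omega(K)$
queries \citep{trauger2025}. Filter trees \citep{beygelzimer2009} and the tree models of
\citet{zhuo2020} decode quickly, but the training targets at a node depend on the current predictions
at other nodes. The logarithmic lower bound noted by \citet{beygelzimer2009} counts the bits in the
name of a label, and does not bound the number of real-valued scores.

\textbf{Sparse gradients}.
The hinge loss of \citet{crammer2001} has subgradients with two non-zero entries, and the
binary-encoded loss of \citet{ramaswamy2018} has subgradients with one. Neither is calibrated for the
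0-1 loss when $K\ge3$. The FW gradient can have $K$ non-zero entries.

\section{A Kraft inequality for convex losses}\label{sec:kraft}

This section defines the cost of a loss and states the main theorem. Throughout, $K\ge2$,
$[K]=\{1,\dots,K\}$, and $\Delta_K$ is the probability simplex.

\begin{definition}\label{def:loss}
A \emph{convex loss} is a function $\calL:\bbR^D\times[K]\to\bbR$ that is convex and bounded below in
its first argument. The dimension $D$ is arbitrary. For $p\in\Delta_K$ put
\[
\calL(\bfz,p)=\sum_yp_y\calL(\bfz,y),\qquad
H_\calL(p)=\inf_\bfz\calL(\bfz,p),\qquad
\Reg_\calL(\bfz,p)=\calL(\bfz,p)-H_\calL(p).
\]
A sequence $(\bfz_n)$ is \emph{minimizing for $p$} if $\Reg_\calL(\bfz_n,p)\to0$. A \emph{mode} of $p$
is a label of largest probability.
\begin{itemize}
\item $\calL$ is \emph{calibrated} if there is a decoder $\psi:\bbR^D\to[K]$, possibly randomized,
such that $\bbP(\psi(\bfz_n)\text{ is a mode of }p)\to1$ for every $p\in\Delta_K$ and every sequence
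that is minimizing for $p$.
\item $\calL$ is \emph{universally equivalent} to the 0-1 loss if
$H_\calL(p)=a(1-\max_yp_y)+\ip{b}{p}$ on $\Delta_K$ for some $a>0$ and $b\in\bbR^K$.
\end{itemize}
\end{definition}

The second item is the criterion of \citet[Corollary~1]{duchi2018}. They show that a calibrated loss
satisfies it if and only if, for every data distribution and every family $\mathcal Q$ of feature maps,
minimizing the $\calL$-risk over $\{\gamma\circ q:q\in\mathcal Q,\ \gamma\text{ measurable}\}$ minimizes
the 0-1 risk over the same class.

\begin{definition}[Rank]\label{def:rank}
Let $N_y$ be the subspace of all $v$ with $\calL(\bfz+tv,y)=\calL(\bfz,y)$ for all $\bfz$ and all
$t\in\bbR$. Put $V_y=N_y^\perp$. The \emph{rank} of $\calL$ at $y$ is $s_y=\dim V_y$.
\end{definition}

If $\calL(\cdot,y)$ depends on $\ell$ logits, then $s_y\le\ell$. In general, $s_y$ linear measurements
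of $\bfz$ determine $\calL(\bfz,y)$, and convexity rules out any shortcut.

\begin{lemma}[Rank is the number of reads]\label{lem:rank}
The slope of every affine minorant of $\calL(\cdot,y)$ lies in $V_y$. A deterministic algorithm that
evaluates $\calL(\cdot,y)$ from adaptively chosen linear measurements of $\bfz$ makes at least $s_y$
measurements on every input.
\end{lemma}
\emph{Proof:} Appendix~\ref{app:rank}.

\begin{remark}\label{rem:fw}
For each $j$, the vector $e_j-e_y$ is a subgradient of $\calL_{\mathrm{FW}}(\cdot,y)$ at $2e_j$. Hence
the FW loss has $s_y\ge K-1$, and the running time of \citet{raja2026} is optimal for that loss.
\end{remark}

\begin{theorem}[Kraft inequality for convex losses]\label{thm:main}
For nonnegative integers $\ell_1,\dots,\ell_K$, the following are equivalent.
\begin{enumerate}
\item[(i)] Some calibrated convex loss has $s_y\le\ell_y$ for all $y$.
\item[(ii)] $\sum_y2^{-\ell_y}\le1$.
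\item[(iii)] Some piecewise linear convex loss on $\bbR^{K-1}$ is calibrated and universally equivalent
to the 0-1 loss, and has the following cost. For every $(\bfz,y)$, its value and a subgradient with at
most two non-zero entries can be computed from at most $\ell_y$ coordinates of $\bfz$ in $O(\ell_y)$
time.
\end{enumerate}
\end{theorem}
\emph{Proof:} Appendix~\ref{app:main}.

\begin{corollary}\label{cor:huffman}
Over all calibrated convex losses, the minimum of $\max_ys_y$ is $\lceil\log_2K\rceil$. For label
frequencies $\pi\in\Delta_K$, the minimum of $\sum_y\pi_ys_y$ is the expected length of the Huffman code
for $\pi$, which lies between the entropy of $\pi$ in bits and that entropy plus one. Both minima are
attained by universally equivalent losses.
\end{corollary}

In particular, no calibrated convex loss reads fewer logits on average than hierarchical softmax on a
Huffman tree.

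The implication from (i) to (ii) has two parts. Calibration forces the subspaces $V_y$ to overlap
(Section~\ref{sec:overlap}), and subspaces that overlap this much must be large
(Section~\ref{sec:subspaces}). The loss in (iii) is the subject of Section~\ref{sec:interval}.

\subsection{Calibration forces overlap}\label{sec:overlap}

For $S\subseteq[K]$ write $S-y=S\setminus\{y\}$ and define
\[
V_S=\sum_{y\in S}V_y,\qquad U_S=\sum_{y\in S}\bigl(V_y\cap V_{S-y}\bigr).
\]
The \emph{overlap} $U_S$ is spanned by the measurements that some label in $S$ shares with the rest of
$S$. For example, if each label reads a set of coordinates, $\dim U_S$ counts the coordinates read by
at least two labels in $S$.

\begin{proposition}\label{prop:overlap}
If $\calL$ is calibrated, then $\dim U_S\ge|S|-1$ for every $S\subseteq[K]$.
\end{proposition}
\emph{Proof:} Appendix~\ref{app:overlap}.
\emph{Idea:} at a minimizer for the uniform distribution on $S$, suitable subgradients sum to zero, so
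each lies in $U_S$. A second linear relation among them would let us move the mode without moving the
minimizer.

\subsection{An inequality for subspaces}\label{sec:subspaces}

\begin{theorem}\label{thm:subspaces}
For any finite-dimensional subspaces $V_1,\dots,V_K$ of a vector space,
\[
\sum_{y=1}^K2^{-\dim V_y}\;\le\;\max_{S\subseteq[K]}\bigl(|S|-\dim U_S\bigr).
\]
\end{theorem}
\emph{Proof:} Appendix~\ref{app:subspaces}.
\emph{Idea:} consider
\[
\Phi_j=\max_{S}\Bigl(\dim V_S-\sum_{y\in S}(\dim V_y-j)_+\Bigr).
\]
When the $V_y$ are spanned by the root-to-leaf paths of a binary tree, $\Phi_j$ is the number of
internal nodes in the first $j$ levels. We show that, when the right-hand side above is one, $\Phi_j$
grows no faster than it would in a tree. The base two comes from the fact that dimensions are integers.

The subspaces need not come from a tree, even when equality holds. Let $K=2^s$, and let $V_y$ be spanned
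by the $s$ vectors $(1,y,\dots,y^{2^i-1})$, $0\le i<s$, placed in independent blocks. Block $i$
contributes $2^i$ to $\dim U_S$ if $|S|>2^i$, and nothing otherwise. Both sides of the inequality equal
one, yet all pairs of subspaces meet in the same line.

\begin{remark}[Two extensions]\label{rem:extensions}
(a) Suppose the decoder returns a shortlist of at most $k$ labels, which only has to contain a mode.
Then ranks at most $\ell_1,\dots,\ell_K$ are possible if and only if $\sum_y2^{-\ell_y}\le k$.
(b) Let $g(\bfz,y)\in V_y$ be any update rule, not necessarily a gradient. Suppose every $p$ has an
equilibrium, meaning $\sum_yp_yg(\bfz,y)=0$, and one decoder maps all equilibria of each $p$ to modes of
$p$. Then $\sum_y2^{-\dim V_y}\le1$. Both statements are proved in Appendix~\ref{app:main}.
\end{remark}

\begin{remark}[The boundary of the simplex]
A convex loss with two reads can estimate the ratios $p_y/p_{y+1}$, and so recover every strictly
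positive $p$; compare \citet{dawid2012}. By Theorem~\ref{thm:main}, when $K>4$ such a loss has no
regret bound that is uniform over strictly positive $p$. Indeed, $H_\calL$ is lower semicontinuous on
$\Delta_K$ \citep[Theorem~10.2]{rockafellar1970}, so a uniform bound would extend to the boundary and
imply calibration.
\end{remark}

\section{An optimal loss}\label{sec:interval}

Fix a binary tree whose leaves are the $K$ labels and whose $K-1$ internal nodes each have two
children. The interval loss \eqref{eq:interval} is nonnegative, piecewise linear and convex. A maximum
or minimum over an empty set is omitted. For $K=2$ it is the hinge loss, up to an affine change of
variable and scaling.

\subsection{Algorithm and guarantees}

\paragraph{Algorithm.}
Algorithm~\ref{alg:interval} computes the loss and a subgradient in one pass along a path. To predict,
it treats the logits as the keys of a search tree and looks up a random number. Representing labels by
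disjoint intervals is familiar from arithmetic coding \citep{cover2006}, and rounding at a random
threshold is used for binary labels by \citet{kalai2008}. Here the keys are not required to be in
order, so no normalization or projection is needed.

\begin{algorithm}[t]
\caption{Interval loss, subgradient and prediction (one sample)}\label{alg:interval}
\begin{algorithmic}[1]
\Procedure{Loss}{$\bfz,y$}
\State $\mathit{lo}\gets0$;\quad $\mathit{hi}\gets1$;\quad $g^+\gets0$;\quad $g^-\gets0$
\For{each internal node $v$ on the path from the root to $y$}
\If{$v\in\mathrm{R}(y)$ and $z_v>\mathit{lo}$} $\mathit{lo}\gets z_v$;\quad $g^+\gets e_v$ \EndIf
\If{$v\in\mathrm{L}(y)$ and $z_v<\mathit{hi}$} $\mathit{hi}\gets z_v$;\quad $g^-\gets e_v$ \EndIf
\EndFor
\State \Return loss $1+\mathit{lo}-\mathit{hi}$ and subgradient $g^+-g^-$, stored by its indices
\EndProcedure
\Procedure{Predict}{$\bfz$}
\State draw $u$ uniformly from $(0,1]$ and start at the root
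\State at each internal node $v$, go left if $u\le z_v$ and right otherwise
\State \Return the leaf reached
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Interval identity]\label{thm:interval}
For every $\bfz$, \textsc{Predict} returns $y$ with probability $(1-\calL_{\mathrm{int}}(\bfz,y))_+$.
In particular,
\begin{equation}\label{eq:identity}
\sum_{y=1}^K\bigl(1-\calL_{\mathrm{int}}(\bfz,y)\bigr)_+=1 .
\end{equation}
The Bayes risk of $\calL_{\mathrm{int}}$ is $1-\max_yp_y$, and the predicted label $\hat y$ satisfies
\[
\bbE\bigl[\max_yp_y-p_{\hat y}\bigr]\le\Reg_{\calL_{\mathrm{int}}}(\bfz,p)
\qquad\text{for all }\bfz\text{ and }p.
\]
A deterministic decoder that reads one root-to-leaf path satisfies the same bound with a factor $K$ on
the right.
\end{theorem}
\emph{Proof:} Appendix~\ref{app:interval}.
\emph{Idea:} the search reaches $y$ exactly when $\mathit{lo}<u\le\mathit{hi}$.

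By \eqref{eq:fw}, the FW loss also satisfies \eqref{eq:identity}. It does so by solving an equation in
all $K$ logits, whereas the interval loss satisfies it automatically. The factor $K$ for deterministic
decoding equals the one proved for the FW loss by \citet[Proposition~5]{duchi2018}.

\paragraph{Why it is fast.}
With a balanced tree and a linear last layer of width $d$, the forward pass and the prediction take
$O(d\log K)$ time. The backward pass takes $O(d)$ time and changes at most two rows of the weight
matrix.

\begin{remark}[Conditioning]\label{rem:sgd}
Optimal logits can have Euclidean norm of order $\sqrt K$. To avoid this, write $z_v$ as the sum of new
logits $\theta_w$ over $v$ and its ancestors. The loss still reads one path. For a tree of depth $s$, the
subgradients now have at most $s$ non-zero entries, and both they and an optimal $\theta$ have norm at
most $\sqrt s$ (Appendix~\ref{app:interval}). Averaged stochastic subgradient descent on $n$ labels
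drawn from $p$ therefore has expected regret at most $s/\sqrt n$ \citep[Theorem~14.8]{shalev2014}.
\end{remark}

\subsection{Sparsity of the gradient}

\begin{theorem}\label{thm:sparsity}
Let $\calL$ be a calibrated convex loss.
\begin{enumerate}
\item[(a)] If $K\ge3$, there is a pair $(\bfz,y)$ at which every subgradient has at least two non-zero
entries.
\item[(b)] If $\calL$ is differentiable and $\nabla\calL(\bfz,y)$ has at most $t_y$ non-zero entries for
every $\bfz$, then $\sum_y2^{-t_y}\le1$.
\end{enumerate}
\end{theorem}
\emph{Proof:} Appendix~\ref{app:sparsity}.
\emph{Idea:} with one entry, the sublevel sets are boxes. Boxes that meet in pairs have a common point,
so the loss only compares labels two at a time. For (b), the sparse gradients of a differentiable convex
function must all fit in a single set of $t_y$ coordinates.

For $K\ge3$, the interval loss on a Huffman tree is thus optimal in three respects at once: the number
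of outputs, the average number of reads, and the number of non-zero gradient entries.

\section{General cost matrices}\label{sec:costs}

Let $c(r,y)$ be the cost of prediction $r\in[R]$ on label $y$, and let $c_y=c(\cdot,y)\in\bbR^R$. Put
$c(r,p)=\sum_yp_yc(r,y)$ and $H_c(p)=\min_rc(r,p)$. We assume that every prediction is the unique
minimizer for some $p$. This holds for square matrices with zero diagonal and positive entries elsewhere.
A convex loss is \emph{universally equivalent to $c$} if $H_\calL(p)=aH_c(p)+\ip bp$ for some $a>0$ and
$b$. Calibration for $c$ is defined as before, with optimal predictions in place of modes.

Calibration never needs more than $\lceil\log_2K\rceil$ reads. The regret of hierarchical softmax is the
Kullback--Leibler divergence between $p$ and its estimate, so a prediction that is optimal for the
estimate gives a calibrated decoder. The cost of universal equivalence depends on $c$.

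\subsection{A characterization}

The \emph{regret vector} of $p$ is $h_p=\sum_yp_yc_y-H_c(p)\one\in\bbR^R$. It is nonnegative.

\begin{definition}
Subspaces $W_1,\dots,W_K\subseteq\bbR^R$ form a \emph{regret cover} of $c$ if, for every
$p\in\Delta_K$,
\[
h_p=\sum_{y\in\supp p}w_y\qquad\text{for some entrywise nonnegative }w_y\in W_y .
\]
\end{definition}

\begin{theorem}\label{thm:factorization}
\leavevmode
\begin{enumerate}
\item[(a)] For every regret cover of $c$ there is a piecewise linear convex loss that is calibrated for
$c$, is universally equivalent to $c$, and has $s_y\le\dim W_y+1$ for all $y$.
\item[(b)] For every convex loss universally equivalent to $c$ there is a regret cover with
$\dim W_y\le s_y+2$ for all $y$.
\end{enumerate}
\end{theorem}
\emph{Proof:} Appendix~\ref{app:factorization}.
\emph{Idea:} $w_y$ records the gap between $\calL(\cdot,y)$ and a supporting affine function, at the
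points that represent the $R$ predictions. This follows the pattern of the factorization theorem of
\citet{yannakakis1991}. \citet{finocchiaro2020} give related optimality conditions for the output
dimension.

The reads in (a) are linear measurements. For some matrices a few coordinates suffice. Let
$M_y=\max_rc(r,y)$, and suppose that $c(r,y)<M_y$ for at most $t$ predictions $r$, as in class-weighted
classification or classification with abstention. On a balanced tree over the predictions, the convex
loss
\[
M_y-\sum_r\bigl(M_y-c(r,y)\bigr)\bigl(1-\calL_{\mathrm{int}}(\bfz,r)\bigr)
\]
reads at most $t\lceil\log_2R\rceil$ logits. It is at least the expected cost of \textsc{Predict}, with
equality at the points $\bfz^r$ of Appendix~\ref{app:interval}. Its Bayes risk is therefore $H_c$.

\subsection{Typical costs need linearly many reads}

\begin{theorem}\label{thm:random}
There is a constant $\gamma>0$ such that the following holds for all large $K$. Let $c$ be a $K\times K$
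matrix with zero diagonal, whose other entries are independent and uniform on $\{1,2\}$. With
probability at least $1-e^{-K/512}$, every convex loss universally equivalent to $c$ satisfies
\[
\frac1K\sum_{y=1}^Ks_y\ge\gamma K .
\]
\end{theorem}
\emph{Proof:} Appendix~\ref{app:random}.
\emph{Idea:} fix a set $Q$ containing a small constant fraction of the predictions, and let $r\in Q$.
After any small constant fraction of the labels is deleted, the rest still support a distribution whose
regret vector, restricted to $Q$, is a positive multiple of $e_r$. Nonnegative summands cannot cancel.
So $\Omega(K)$ of the spaces $W_y$, restricted to $Q$, contain $e_r$.

\section{Discussion}

For the 0-1 loss, calibration and universal equivalence have the same cost, and it is the cost of naming
the label in a prefix code. The dependence on $K$ in the FW loss comes from its parametrization. For a
typical cost matrix, on the other hand, a linear number of reads is forced by the guarantee itself.

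The lower bounds concern exact evaluation from linear measurements of the logits. Sampled losses
\citep{rawat2019} read a few logits to form a noisy estimate, and Theorem~\ref{thm:main} constrains only
the loss that they estimate. The spherical losses of \citet{vincent2015} use quadratic statistics of a
linear last layer, which is a different form of access.

Equal Bayes risks do not imply equal approximation errors when the features are fixed and the last layer
is linear. As with other tree methods, accuracy in that setting may depend on the tree, and we have not
evaluated the interval loss experimentally.

One question that we leave open lies between the two guarantees. Does every cost matrix admit a convex
loss with $O(\log K)$ reads and a linear regret bound? The proof of Theorem~\ref{thm:random} uses the
exact Bayes risk and does not exclude this.

\clearpage
\appendix

\section{Proofs of results from Section~\ref{sec:kraft}}

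\subsection{Proof of Lemma~\ref{lem:rank}}\label{app:rank}

An affine function that is bounded above on a line is constant on it. Every affine minorant of
$\calL(\cdot,y)$ is bounded above on each line parallel to $N_y$, so its slope lies in $V_y$.

Suppose the algorithm stops on input $\bfz$ after $\ell$ measurements, and let $N$ be their common
kernel. It behaves identically on all of $\bfz+N$, so $\calL(\cdot,y)$ is constant there. Hence every
affine minorant has slope orthogonal to $N$. A finite convex function is the supremum of its affine
minorants, so $N\subseteq N_y$. This gives $s_y\le\ell$. \qed

\subsection{Proof of Proposition~\ref{prop:overlap}}\label{app:overlap}

Minimizers need not exist, so we work with a dual certificate.

\begin{lemma}[Certificate]\label{lem:certificate}
For every $p\in\Delta_K$ there are affine functions $a_y\le\calL(\cdot,y)$, $y\in\supp p$, such that
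$\sum_yp_ya_y(\bfz)=H_\calL(p)$ for all $\bfz$.
\end{lemma}
\begin{proof}
Let $f_y=p_y\calL(\cdot,y)$ for $y\in\supp p$. The conjugate of a sum of finite convex functions is the
infimal convolution of the conjugates, and the infimum is attained
\citep[Theorem~16.4]{rockafellar1970}. At the origin this gives vectors $v_y$ with $\sum_yv_y=0$ and
$\sum_yf_y^*(v_y)=-H_\calL(p)$, which is finite. Take $a_y(\bfz)=(\ip{v_y}{\bfz}-f^*_y(v_y))/p_y$.
\end{proof}

We prove a more general statement. If $\calL$ is calibrated with shortlists of size $k$, as in
Remark~\ref{rem:extensions}(a), then
\begin{equation}\label{eq:overlap-k}
|S|-\dim U_S\le k\qquad\text{for all }S\subseteq[K].
\end{equation}
The proposition is the case $k=1$.

Let $S$ be nonempty and let $p$ be uniform on $S$. Take $a_y$ from Lemma~\ref{lem:certificate}, and let
$g_y$ be its slope. Then $g_y\in V_y$ by Lemma~\ref{lem:rank}, and $\sum_{y\in S}g_y=0$. So
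$g_y\in V_y\cap V_{S-y}\subseteq U_S$. The space of relations
\[
A=\Bigl\{\alpha\in\bbR^S:\sum_{y\in S}\alpha_yg_y=0\Bigr\}
\]
therefore has dimension at least $|S|-\dim U_S$.

Let $(\bfz_n)$ be minimizing for $p$. The gaps $\calL(\bfz_n,y)-a_y(\bfz_n)$, $y\in S$, are nonnegative
and their average is $\Reg_\calL(\bfz_n,p)$. So each gap tends to zero. For $\alpha\in A$ with
$\|\alpha\|_\infty<1$, let $p^\alpha$ be the distribution on $S$ proportional to $1+\alpha_y$. The
function $\sum_yp^\alpha_ya_y$ has slope zero, so it is a constant lower bound for
$\calL(\cdot,p^\alpha)$. Since the gaps tend to zero, $\calL(\bfz_n,p^\alpha)$ tends to this constant.
Thus $(\bfz_n)$ is minimizing for every $p^\alpha$.

Suppose $\dim A>k$. For each set $T$ of at most $k$ labels, choose a non-zero $\alpha^T\in A$ that
vanishes on $T\cap S$. After scaling and possibly changing its sign, it has a positive entry and
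$\|\alpha^T\|_\infty<1$. Then $T$ contains no mode of $p^{\alpha^T}$. By calibration, the probability
that the decoder returns $T$ on $\bfz_n$ tends to zero. There are finitely many sets $T$, so this is
impossible. Hence $\dim A\le k$, which proves \eqref{eq:overlap-k}. \qed

\subsection{Proof of Theorem~\ref{thm:subspaces}}\label{app:subspaces}

Write $s_y=\dim V_y$, $\rho(S)=\dim V_S$ and $\delta=\max_S(|S|-\dim U_S)$. Singletons show that
$\delta\ge1$. The right-hand side in the next lemma is the linear analogue of the dual total correlation
of \citet{han1978}.

\begin{lemma}\label{lem:private}
For every $S$, we have $\dim U_S\le\rho(S)-\sum_{y\in S}\bigl(\rho(S)-\rho(S-y)\bigr)$.
\end{lemma}
\begin{proof}
For $y\in S$, let $P_y$ be a complement of $V_y\cap V_{S-y}$ in $V_y$. Its dimension is
$\rho(S)-\rho(S-y)$. It suffices to show that the sum $U_S+\sum_{y\in S}P_y\subseteq V_S$ is direct.

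Note that $U_S\subseteq V_{S-y}$ for every $y\in S$. Indeed, the summand of $U_S$ indexed by $y$ lies in
$V_{S-y}$ by definition, and the summand indexed by $y'\ne y$ lies in $V_{y'}\subseteq V_{S-y}$. Now
suppose $u+\sum_yx_y=0$ with $u\in U_S$ and $x_y\in P_y$. Then each $x_y$ lies in
$P_y\cap V_{S-y}=\{0\}$, and so $u=0$ as well.
\end{proof}

For each integer $j\ge0$ define
\[
f_j(S)=\rho(S)-\sum_{y\in S}(s_y-j)_+,\qquad
\Phi_j=\max_{S\subseteq[K]}f_j(S),\qquad
B_j=\{y:s_y\le j\}.
\]
The empty set gives $\Phi_j\ge0$. Since $\rho(S)\le\sum_{y\in S}s_y$, we have $\Phi_0=0$.

\begin{lemma}[Doubling]\label{lem:doubling}
For all $j\ge0$, we have $\Phi_{j+1}+\delta\le2(\Phi_j+\delta)-|B_j|$.
\end{lemma}
\begin{proof}
Adding an element of $B_j$ to a set does not decrease $f_{j+1}$. So some maximizer of $f_{j+1}$ contains
$B_j$. Let $S$ be minimal under inclusion among such maximizers.

If $y\in S\setminus B_j$, minimality gives $f_{j+1}(S-y)<f_{j+1}(S)$. That is,
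$\rho(S)-\rho(S-y)>s_y-j-1$. Both sides are integers, so
\[
\rho(S)-\rho(S-y)\ge(s_y-j)_+ .
\]
This also holds for $y\in B_j$, where the right-hand side is zero. Lemma~\ref{lem:private} now gives
$\dim U_S\le f_j(S)\le\Phi_j$, and hence $|S|\le\Phi_j+\delta$. Finally,
\[
\Phi_{j+1}=f_{j+1}(S)=f_j(S)+|S|-|B_j|\le2\Phi_j+\delta-|B_j| . \qedhere
\]
\end{proof}

Divide the inequality of Lemma~\ref{lem:doubling} by $2^{j+1}$ and sum over $0\le j<J$. The sum
telescopes to
\[
\sum_{j=0}^{J-1}\frac{|B_j|}{2^{j+1}}\le\delta-\frac{\Phi_J+\delta}{2^J}\le\delta .
\]
As $J\to\infty$, the left-hand side tends to $\sum_y\sum_{j\ge s_y}2^{-j-1}=\sum_y2^{-s_y}$. \qed

\subsection{Putting it together}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (i). Proposition~\ref{prop:overlap} and Theorem~\ref{thm:subspaces} give
$\sum_y2^{-\ell_y}\le\sum_y2^{-s_y}\le1$, which is (ii).

Assume (ii). There is a binary prefix code with lengths $\ell_y$ \citep[Theorem~5.2.1]{cover2006}.
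Contract the nodes of its tree that have one child. The result has $K-1$ internal nodes, and leaf $y$
has depth at most $\ell_y$. By Algorithm~\ref{alg:interval} and Theorem~\ref{thm:interval}, the interval
loss on this tree satisfies (iii).

Finally, (iii) implies (i) by Lemma~\ref{lem:rank}.
\end{proof}

Corollary~\ref{cor:huffman} follows by minimizing over integer lengths that satisfy \eqref{eq:kraft}
\citep[Chapter~5]{cover2006}.

\begin{proof}[Proof of Remark~\ref{rem:extensions}]
(a) Necessity follows from \eqref{eq:overlap-k} and Theorem~\ref{thm:subspaces}. For sufficiency, place
the numbers $2^{-\ell_y}$ in decreasing order into bins of capacity one. Each bin is filled exactly
before the next is opened, so at most $k$ bins are used. Give each bin its own tree and interval loss,
with the zero loss for a bin that holds one label. Return one prediction per bin. The regret is the sum
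of the regrets within the bins, weighted by their probabilities. By Theorem~\ref{thm:interval}, along a
minimizing sequence a bin that contains a mode returns one with probability tending to one.

(b) Let $\bfz$ be an equilibrium of the uniform distribution on $S$, and put $g_y=g(\bfz,y)$. Define $A$
and $p^\alpha$ as in Appendix~\ref{app:overlap}. Again $g_y\in U_S$, and $\bfz$ is an equilibrium of
every $p^\alpha$. If $\dim A\ge2$, the label decoded from $\bfz$ fails to be a mode of some $p^\alpha$.
So $|S|-\dim U_S\le1$, and Theorem~\ref{thm:subspaces} applies.
\end{proof}

\section{Proofs of results from Section~\ref{sec:interval}}

\subsection{Proof of Theorem~\ref{thm:interval}}\label{app:interval}

Write $\calL=\calL_{\mathrm{int}}$. Let $\mathit{lo}_y$ and $\mathit{hi}_y$ be the outer maximum and
minimum in \eqref{eq:interval}, so that $1-\calL(\bfz,y)=\mathit{hi}_y-\mathit{lo}_y$.

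\emph{Identity.}
The search for $u\in(0,1]$ reaches $y$ if and only if $u>z_v$ for all $v\in\mathrm R(y)$ and $u\le z_v$
for all $v\in\mathrm L(y)$. This means $\mathit{lo}_y<u\le\mathit{hi}_y$, which has probability
$q_y=(1-\calL(\bfz,y))_+$. The search reaches exactly one leaf, which gives \eqref{eq:identity}.

\emph{Bayes risk.}
Since $\calL(\bfz,y)\ge1-q_y$,
\begin{equation}\label{eq:dominates}
\calL(\bfz,p)\ge1-\sum_yp_yq_y\ge1-\max_yp_y .
\end{equation}
For the reverse inequality, number the leaves $1,\dots,K$ from left to right. Let $m(v)$ be the last leaf
in the left subtree of $v$. Given a label $r$, put $F(j)=\one[r\le j]$ and $z^r_v=F(m(v))$.

If $v\in\mathrm R(y)$, then $m(v)\le y-1$. For $y>1$, equality holds at the lowest common ancestor of
$y-1$ and $y$. For $y=1$, the set $\mathrm R(y)$ is empty. In both cases $\mathit{lo}_y=F(y-1)$ at
$\bfz^r$. In the same way, $\mathit{hi}_y=F(y)$. Thus $\calL(\bfz^r,y)=\one[y\ne r]$. Taking $r$ to be a
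mode shows that $H_\calL(p)=1-\max_yp_y$.

\emph{Regret.}
Subtracting the Bayes risk in the first inequality of \eqref{eq:dominates} gives
\begin{equation}\label{eq:regret}
\sum_yq_y\bigl(\max_jp_j-p_y\bigr)\le\Reg_\calL(\bfz,p).
\end{equation}
This is the stated bound, and it implies calibration.

\emph{Deterministic decoding.}
Let $q_v$ be the probability that the search visits node $v$, and let $n_v$ be the number of leaves below
$v$. The value $q_v$ is the length of an interval determined by the logits above $v$. Both $q_v$ and
$n_v$ are the sums of their values at the two children. Starting at the root, move to a child with the
larger ratio $q_v/n_v$. The ratio starts at $1/K$ and never decreases, so the final leaf $\hat y$ has
$q_{\hat y}\ge1/K$. All terms in \eqref{eq:regret} are nonnegative, so
$\max_jp_j-p_{\hat y}\le K\,\Reg_\calL(\bfz,p)$. \qed

\paragraph{The norms in Remark~\ref{rem:sgd}.}
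If an internal node $v$ is not an ancestor of $r$, then $z^r_v$ equals the value of $\bfz^r$ at the parent
of $v$. So in the coordinates $\theta$, the point $\bfz^r$ has entries in $\{0,\pm1\}$ and is supported on
the ancestors of $r$. In the same coordinates, the subgradient of Algorithm~\ref{alg:interval} is the
difference of the indicators of two initial segments of the path to $y$. Both vectors have norm at most
$\sqrt s$.

\subsection{Proof of Theorem~\ref{thm:sparsity}}\label{app:sparsity}

(a) Suppose that every $(\bfz,y)$ admits a subgradient with at most one non-zero entry. Let
$f_{y,i}(z_i)$ be the supremum of the affine minorants of $\calL(\cdot,y)$ that depend only on $z_i$,
constants included. It is a finite convex function, and $\calL(\bfz,y)=\max_if_{y,i}(z_i)$. Hence every
set $\{\bfz:\calL(\bfz,y)<t\}$ is a product of intervals.

For $I\subseteq\{1,2,3\}$, consider the nonempty open convex set
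\[
E_I=\{t\in\bbR^3:\text{ some }\bfz\text{ has }\calL(\bfz,y)<t_y\text{ for all }y\in I\}.
\]
Three intervals that meet in pairs have a common point, and so do three products of intervals. Therefore
$E_{123}=E_{12}\cap E_{13}\cap E_{23}$.

Put $\sigma_I(\lambda)=\inf_{t\in E_I}\ip\lambda t$. This is finite only if $\lambda$ is nonnegative and
supported on $I$, and then it equals $\inf_\bfz\sum_y\lambda_y\calL(\bfz,y)$. For convex sets with a
common interior point, the support function of the intersection is the infimal convolution of the
support functions, and the infimum is attained \citep[Corollary~16.4.1]{rockafellar1970}. So there is a
decomposition
\[
(1,1,1)=\lambda^{12}+\lambda^{13}+\lambda^{23}
\qquad\text{with}\qquad
\sigma_{123}(1,1,1)=\sum_{|I|=2}\sigma_I(\lambda^I).
\]
All terms are finite, so each $\lambda^I$ is nonnegative and supported on $I$.

It follows that a minimizing sequence for the uniform distribution on $\{1,2,3\}$ is also minimizing for
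the normalization of every non-zero $\lambda^I$. By calibration, these distributions have a common mode
$\hat y$. Each is supported on at most two labels, so $\hat y$ carries at least half of the mass of each
$\lambda^I$. Summing over $I$ gives $1\ge3/2$, a contradiction.

(b) Let $f=\calL(\cdot,y)$. The slopes of the affine minorants of $f$ form the convex set
$\operatorname{dom}f^*$. Every point of its relative interior is a gradient of $f$
\citep[Theorems~23.4 and~23.5]{rockafellar1970}. So the relative interior is covered by finitely many
coordinate subspaces of dimension at most $t_y$. One of these subspaces contains the whole affine hull of
$\operatorname{dom}f^*$, since otherwise each would meet that hull in a set of relative measure zero.
Hence $f$ depends on at most $t_y$ coordinates, and $s_y\le t_y$. Now apply Theorem~\ref{thm:main}. \qed

\section{Proofs of results from Section~\ref{sec:costs}}

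\subsection{Proof of Theorem~\ref{thm:factorization}}\label{app:factorization}

The simplex is covered by the polytopes $\{p:c(r,p)=H_c(p)\}$, $r\in[R]$. On each of them, $H_c(p)$ and
$h_p$ are linear in $p$. Let $\mathcal P$ be the finite set of their vertices. Every $p$ is a convex
combination of vertices of one polytope, and the vertices that are used have supports inside $\supp p$.
So the condition for a regret cover need only be checked on $\mathcal P$.

(a) For $p\in\mathcal P$ write $h_p=\sum_{y\in\supp p}w^p_y$ as in the definition. Identify $\bbR^{R-1}$
with the hyperplane $\{\bfz\in\bbR^R:\ip\one\bfz=1\}$, and define
\[
\calL(\bfz,y)=\ip{c_y}{\bfz}
+\max\Bigl\{0,\ \max_{p\in\mathcal P,\;p_y>0}\bigl(-\ip{w^p_y}{\bfz}/p_y\bigr)\Bigr\}.
\]
This function is convex and piecewise linear, and its rank is at most $\dim W_y+1$. Since $w^p_y\ge0$, we
have $\calL(e_r,y)=c(r,y)$, and so $H_\calL\le H_c$. For $p\in\mathcal P$,
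\[
\calL(\bfz,p)\ge\Bigl\langle\sum_yp_yc_y-h_p,\ \bfz\Bigr\rangle=H_c(p).
\]
By linearity on each polytope, $\calL(\bfz,p)\ge H_c(p)$ for all $p$. Hence $\calL$ is bounded below and
$H_\calL=H_c$.

By the minimax theorem, the last inequality gives for each $\bfz$ a distribution $q$ on $[R]$ with
$\sum_rq_rc(r,y)\le\calL(\bfz,y)$ for all $y$. A prediction drawn from $q$ has expected regret at most
$\Reg_\calL(\bfz,p)$, so $\calL$ is calibrated for $c$.

(b) Rescaling $\calL$ and subtracting a constant for each label leaves the ranks unchanged. So assume
$H_\calL=H_c$.

\emph{Points that represent the predictions.}
Fix $r$. By continuity, $r$ is the unique optimal prediction for some strictly positive $p$. Let
$(\bfz^r_n)$ be minimizing for $p$, and put $d_n(y)=\calL(\bfz^r_n,y)-c(r,y)$. Then $\ip p{d_n}\to0$. For
all $q$ in a neighbourhood of $p$ in $\bbR^K$, the prediction $r$ is optimal for the normalization of $q$,
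so $\ip q{d_n}\ge0$. Taking $q=p\pm\eta e_y$ for a small fixed $\eta>0$ gives
$\eta|d_n(y)|\le\ip p{d_n}$. Thus $\calL(\bfz^r_n,y)\to c(r,y)$ for every $y$.

\emph{The cover.}
For $p\in\mathcal P$, take $a^p_y$ from Lemma~\ref{lem:certificate}. For $y\in\supp p$ define
$w^{p,n}_y\in\bbR^R$ by
\[
w^{p,n}_y(r)=p_y\bigl(\calL(\bfz^r_n,y)-a^p_y(\bfz^r_n)\bigr)\ge0 .
\]
The sum of these entries over $y$ is $\calL(\bfz^r_n,p)-H_c(p)$, which tends to $h_p(r)$. The vectors are
therefore bounded. Along a subsequence, all of them converge to nonnegative limits $w^p_y$, and
$\sum_{y\in\supp p}w^p_y=h_p$. So the spaces $W_y=\operatorname{span}\{w^p_y:p\in\mathcal P,\ p_y>0\}$
form a regret cover.

\emph{Dimension.}
Fix $y$ and $n$. By Lemma~\ref{lem:rank}, every $w^{p,n}_y$ lies in the span of $\one$, the vector
$(\calL(\bfz^r_n,y))_r$, and the vectors $(\ip g{\bfz^r_n})_r$ with $g\in V_y$. This span has dimension at
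most $s_y+2$. A limit of matrices of rank at most $s_y+2$ has rank at most $s_y+2$, so
$\dim W_y\le s_y+2$. \qed

\subsection{Proof of Theorem~\ref{thm:random}}\label{app:random}

We make no attempt to optimize constants. Let $m=\lfloor2^{-36}K\rfloor$, and take $K$ large enough that
$m\ge2$. Put $Q=[m]$ and
\[
X=\{x\in\bbR^K:\ \|x\|_2=1,\ \ \ip\one x=0,\ \ x_j\le0\text{ for all }j\notin Q\}.
\]
The next lemma uses the small-ball method of \citet{mendelson2015}.

\begin{lemma}\label{lem:smallball}
With probability at least $1-e^{-K/512}$, every $x\in X$ has $\ip{c_y}x<0$ for at least $K/32-256$
labels $y$.
\end{lemma}
\begin{proof}
Let $\varepsilon_1,\dots,\varepsilon_K$ be independent and uniform on $\{\pm1\}^K$. We may write
\[
c_y=\tfrac12(3\cdot\one+\varepsilon_y)-\beta_ye_y,
\qquad\text{where}\quad \beta_y=\tfrac12(3+\varepsilon_y(y))\in\{1,2\}.
\]
For $x\in X$ this gives $\ip{c_y}x=\frac12\ip{\varepsilon_y}x-\beta_yx_y$.

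Let $\varphi$ equal $1$ on $(-\infty,-\frac12]$, equal $0$ on $[-\frac14,\infty)$, and be linear in
between. It is $4$-Lipschitz. The variable $\ip{\varepsilon_y}x$ is symmetric, with second moment $1$ and
fourth moment at most $3$. The Paley--Zygmund inequality gives
\[
\bbE\,\varphi(\ip{\varepsilon_y}x)
\ge\tfrac12\,\bbP\bigl(\ip{\varepsilon_y}x^2\ge\tfrac14\bigr)
\ge\tfrac12\cdot\tfrac13\cdot\bigl(\tfrac34\bigr)^2=\tfrac3{32}.
\]

The positive entries of $x\in X$ lie in $Q$ and carry half of $\|x\|_1$. So $\|x\|_1\le2\sqrt m$, and
$\|x\|_{4/3}\le\|x\|_1^{1/2}\|x\|_2^{1/2}\le(4m)^{1/4}$. Let $G=\sum_y\xi_y\varepsilon_y$, where the
$\xi_y$ are independent random signs. Each entry of $G$ is a sum of $K$ independent signs, so
$\bbE\|G\|_4\le(3K^3)^{1/4}$. Define
\[
Z=\sup_{x\in X}\frac1K\sum_{y=1}^K
\Bigl(\bbE\,\varphi(\ip{\varepsilon_y}x)-\varphi(\ip{\varepsilon_y}x)\Bigr).
\]
Symmetrization and contraction \citep[Lemmas~26.2 and~26.9]{shalev2014}, followed by H\"older's
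inequality, give
\[
\bbE Z\le\frac8K\,\bbE\sup_{x\in X}\ip Gx
\le8\Bigl(\frac{12m}K\Bigr)^{1/4}\le16\cdot2^{-9}=\frac1{32}.
\]
Changing one $\varepsilon_y$ changes $Z$ by at most $1/K$. By McDiarmid's inequality, $Z\le\frac2{32}$
with probability at least $1-e^{-2K/32^2}$.

On this event, every $x\in X$ has $\ip{\varepsilon_y}x<-\frac14$ for at least $K/32$ labels. At most $256$
labels have $|x_y|>\frac1{16}$. For the others among them, $\ip{c_y}x<-\frac18+\frac2{16}=0$.
\end{proof}

Assume the event of Lemma~\ref{lem:smallball}, and let $\calL$ be universally equivalent to $c$. Take a
regret cover with $\dim W_y\le s_y+2$ from Theorem~\ref{thm:factorization}(b). For $r\in Q$, let $Y_r$ be
the set of labels $y$ such that some vector of $W_y$ agrees with $e_r$ on $Q$. We claim that
\begin{equation}\label{eq:many}
|Y_r|\ge K/32-256 .
\end{equation}

Suppose not. Consider the convex cone generated by the vectors $c_y$ for $y\notin Y_r$, the vectors $-e_j$
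for $j\notin Q$, and $\pm\one$. If $e_r$ were outside this cone, Farkas' lemma would give a unit vector $x$
with nonnegative inner product with every generator. Then $x\in X$, and $\ip{c_y}x<0$ only for
$y\in Y_r$. This contradicts Lemma~\ref{lem:smallball}. So $e_r$ lies in the cone, which means that
\[
\sum_{y\notin Y_r}\lambda_yc_y=t\one+e_r+\sum_{j\notin Q}\mu_je_j
\]
for some $\lambda_y\ge0$, $\mu_j\ge0$ and $t\in\bbR$.

The right-hand side is not constant on $Q$, so $\lambda\ne0$. Its smallest entry is $t$, attained on
$Q-r$. Let $p$ be the normalization of $\lambda$. Then $h_p$ vanishes on $Q-r$ and is positive at $r$.
Write $h_p=\sum_{y\in\supp p}w_y$ with nonnegative $w_y\in W_y$. Every $w_y$ vanishes on $Q-r$, and at
least one is positive at $r$. That label lies in $Y_r$, although $\supp p$ is disjoint from $Y_r$. This
proves \eqref{eq:many}.

Vectors that agree on $Q$ with distinct $e_r$, $r\in Q$, are linearly independent. So each label $y$ lies in
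at most $\dim W_y$ of the sets $Y_r$. Therefore
\[
\sum_{y=1}^K(s_y+2)\ge\sum_{r\in Q}|Y_r|\ge m\Bigl(\frac K{32}-256\Bigr).
\]
For large $K$, this gives the theorem with $\gamma=2^{-42}$. \qed

\end{document}
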